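# A Short Proof of the Generalized Adjustment Criterion Under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment can remove *confounding* and *selection* biases at once when unbiased data are available on some of the covariates. Correa, Tian, and Bareinboim (2018) gave a necessary and sufficient graphical condition for it to do so. We give a short proof of their theorem, in which the only imported result is the soundness of d-separation. For sufficiency, we show that the proper backdoor graph is itself the diagram of a model containing the potential outcome together with the factual treatments, covariates, and selection indicator. For necessity, one explicit model covers every way in which the condition can fail, and a single term of the adjustment formula already exceeds the true effect. The same model shows that the error of an inadmissible adjustment can be arbitrarily close to one.

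## Introduction

Empirical studies aim to predict what an action would do to a population. Their data usually come from units that chose their own treatment and entered the study preferentially. The first circumstance produces *confounding* bias, and the second *selection* bias. Covariate adjustment addresses both by comparing units within strata and then reweighting the strata, possibly with the help of an external source such as a census.

Correa, Tian, and Bareinboim (2018), henceforth CTB, determined from the causal diagram exactly when this works. Their Theorem 1 is easy to state, but its proof is long. For sufficiency, it enlarges the graph, splits the covariates into four groups, and introduces two auxiliary sets of variables. It then establishes three claims and six separation statements by case analysis, and ends with a derivation of sixteen steps. For necessity, it builds a parity model and appeals twice to the completeness theorem of Shpitser, VanderWeele, and Robins (2010).

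This paper proves the theorem directly, for arbitrary sets of treatments and outcomes and with latent confounders. We use neither the do-calculus nor any earlier result on adjustment. Our contributions are the following:

1. **(Sufficiency)** We hold the treatment fixed only along the first edges of proper causal paths. The resulting model has the proper backdoor graph as a diagram, and the two independences needed for adjustment can be read from that graph.

2. **(Necessity)** We turn every violation of the criterion into an open path, and every such path into a counterexample by the same construction. The path need not be minimal, and the directed paths that activate its colliders may intersect it and each other freely.

3. **(Size of the Bias)** The construction also shows that an inadmissible adjustment can report a probability near one when the truth is near zero, even under a strictly positive distribution.

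Complete proofs are given in the Appendix.

## Definitions and Related Work

We work with structural causal models (Pearl 2000, Ch. 7). A causal diagram $G$ is a finite acyclic graph with directed and bidirected edges. A model $M$ is *compatible* with $G$ if each variable is a function of its parents in $G$ and of mutually independent exogenous variables, and two variables share an exogenous argument only if a bidirected edge joins them.

Replacing the equations of $\mathbf X$ by constants $\mathbf x$ gives the model $M_{\mathbf x}$. The value of $\mathbf Y$ in it is the potential outcome $\mathbf Y_{\mathbf x}$. Thus $P(\mathbf y\mid do(\mathbf x))=P(\mathbf Y_{\mathbf x}=\mathbf y)$, and $\mathbf Y_{\mathbf x}=\mathbf Y$ whenever $\mathbf X=\mathbf x$.

Every node is its own descendant, and $G_{\overline{\mathbf X}}$ is $G$ without the edges into $\mathbf X$. A path is *open* given $\mathbf C$ if none of its non-colliders is in $\mathbf C$ and each of its colliders has a descendant in $\mathbf C$. Endpoints count as non-colliders. Two sets are *d-separated* by $\mathbf C$ if no path between them is open given $\mathbf C$. The one result we import is the following.

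**Fact 1** (Soundness of d-separation; Verma and Pearl 1988; Richardson 2003). *Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint sets of nodes of a causal diagram. If $\mathbf C$ d-separates $\mathbf A$ and $\mathbf B$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ in every compatible model.*

### Adjustment Without Selection

Shpitser, VanderWeele, and Robins (2010) extended Pearl's backdoor criterion to a complete one. They prove soundness by transferring open paths from a twin network back to $G$. Perković et al. (2018) prove a revised version of that criterion using the do-calculus and linear Gaussian counterexamples, and Zhao (2024) studies adjustment through an algebra of walks. We need two notions from this literature.

**Definition 1** (Proper and Causal Paths). *A path from $\mathbf X$ to $\mathbf Y$ is proper if its first node is its only node in $\mathbf X$. It is causal if all its edges are directed toward its last node. We write $\mathbf W$ for the set of nodes outside $\mathbf X$ that lie on proper causal paths from $\mathbf X$ to $\mathbf Y$.*

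**Definition 2** (Proper Backdoor Graph; van der Zander, Liśkiewicz, and Textor 2014). *The graph $G^{pbd}$ is what remains of $G$ once each proper causal path from $\mathbf X$ to $\mathbf Y$ has lost its first edge.*

### Adjustment Under Selection

Selection is represented, as usual, by a binary node $S$ without children, with $S=1$ for sampled units. Bareinboim, Tian, and Pearl (2014) gave a sufficient condition for adjustment in this setting. Correa and Bareinboim (2017) gave complete conditions when all or none of the covariates are measured externally, and CTB treated the general case. Later work gives analogous criteria for missing data (Saadati and Tian 2019) and sufficient conditions for wider classes of graphs (Forré and Mooij 2019; Chen and Mooij 2026). We know of no proof of both directions of the CTB theorem other than the original.

Our argument borrows several ideas:

- Deriving adjustment from ignorability of treatment and of selection is standard (Rosenbaum and Rubin 1983; Cole and Stuart 2010).
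- Fixing a treatment along chosen edges is an *edge intervention* (Avin, Shpitser, and Pearl 2005; Shpitser and Tchetgen Tchetgen 2016). It is closely related to single-world intervention graphs (Richardson and Robins 2013), which Mathur and Shpitser (2025) apply to selection bias.
- The part of Lemma 1 concerning treatments is a known observation (see, e.g., arXiv:2612.33308, App. B.2).
- Building a distribution along an open path goes back to the completeness proofs for d-separation (Geiger and Pearl 1988; Meek 1995). The parity model of CTB also compares random bits at colliders.

What we add is the reading of $G^{pbd}$ as an edge intervention that leaves all conditioning variables unchanged, and a counterexample that combines rare events with an absorbing error value.

## Generalized Adjustment with a Direct Proof

Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$ of nodes other than $S$. Let $\mathbf T\subseteq\mathbf Z$ be the covariates whose unbiased distribution is used, denoted $\mathbf Z^{\mathbf T}$ by CTB.

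**Definition 3** (Adjustment Pair; CTB, Def. 7). *$(\mathbf Z,\mathbf T)$ is an adjustment pair if every model compatible with $G$ satisfies*

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf t\mid\mathbf t,S{=}1)\,P(\mathbf t).\tag{1}$$

Equality is required wherever the right side is defined. This means that $P(\mathbf t)>0$ implies $P(\mathbf t,S{=}1)>0$, and $P(\mathbf z,S{=}1)>0$ implies $P(\mathbf x,\mathbf z,S{=}1)>0$. Terms of weight zero are omitted.

**Definition 4** (Admissible Pair; CTB, Def. 8). *$(\mathbf Z,\mathbf T)$ is admissible if:*

*(a) no node of $\mathbf W$ has a descendant in $\mathbf Z$ in the graph $G_{\overline{\mathbf X}}$;*

*(b) no proper non-causal path from $\mathbf X$ to $\mathbf Y$ in $G$ is open given $\mathbf Z\cup\{S\}$;*

*(c) $\mathbf T$ d-separates $S$ and $\mathbf Y$ in $G^{pbd}$.*

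**Remark.** CTB omit the word "proper" in (b), but it must be understood. In $X_1\leftarrow X_2\to Y$, with $\mathbf X=\{X_1,X_2\}$ and $S$ isolated, the pair $(\emptyset,\emptyset)$ satisfies (1) although the improper path from $X_1$ is open. Their alternative formulation (Def. 9) accepts this pair, and Perković et al. (2018) likewise restrict to proper paths. The two readings coincide for a single treatment. The literal reading implies ours, so the sufficiency proof covers it too.

**Theorem 1** (CTB, Thm. 1). *$(\mathbf Z,\mathbf T)$ is an adjustment pair if and only if it is admissible.*

Each direction follows from a stronger statement.

**Proposition 1** (Admissibility Implies Ignorability). *If $(\mathbf Z,\mathbf T)$ is admissible, then in every compatible model and for every $\mathbf x$,*

$$\mathbf Y_{\mathbf x}\perp\!\!\!\perp S\mid\mathbf T\qquad\text{and}\qquad\mathbf Y_{\mathbf x}\perp\!\!\!\perp\mathbf X\mid\mathbf Z,S.\tag{2}$$

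The obstacle is that $\mathbf Z$ and $S$ may be affected by the treatment. The intervention $do(\mathbf x)$ then changes them, whereas (1) involves their factual values. We therefore substitute $\mathbf x$ only in the equations of $\mathbf W$. This is enough to turn $\mathbf Y$ into $\mathbf Y_{\mathbf x}$, and under admissibility it leaves $\mathbf X$, $\mathbf Z$, and $S$ as they were.

**Proposition 2** (Inadmissibility Allows Maximal Bias). *Suppose $(\mathbf Z,\mathbf T)$ is not admissible, and let $0<\varepsilon<1$. There is a compatible model with a strictly positive distribution, in which $S$ is binary and the other observed variables are ternary, such that for some $\mathbf x,\mathbf y$ the left side of (1) is below $\varepsilon$ and the right side is above $1-\varepsilon$.*

To see the mechanism, take $X\to Z\leftarrow Y$ with $S$ isolated. Let $X$ and $Y$ be independent coins that equal $1$ with probability $0.01$, and let $Z=1$ exactly when they agree. The stratum $Z=1$ has weight above $0.98$, because both coins are usually $0$. Within it, however, $X=1$ forces $Y=1$. So this stratum alone contributes more than $0.98$ to the formula for $P(Y{=}1\mid do(X{=}1))$, whose true value is $0.01$. The other strata cannot compensate, since their contributions are nonnegative. The general construction repeats this along an open path.

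## Conclusions

Both halves of the generalized adjustment criterion (Theorem 1) come from writing down a suitable model. Sufficiency follows from an edge intervention compatible with the proper backdoor graph (Proposition 1). Necessity follows from a chain of rare coins along one open path (Proposition 2). In the worst case over models, the error of an adjustment is therefore either zero or arbitrarily close to one. Taking $S$ isolated gives a proof of the ordinary adjustment criterion as well.

## Appendix

### Proof for Proposition 1

**Lemma 1.** *If $(\mathbf Z,\mathbf T)$ is admissible, then no node of $\mathbf K=\mathbf X\cup\mathbf Z\cup\{S\}$ is a descendant of $\mathbf W$ in $G$.*

*Proof.* Otherwise, take a shortest directed path $q$ from $\mathbf W$ to $\mathbf K$, possibly of length zero. Its first node $W$ is its only node in $\mathbf W$, and its last node $K$ is its only node in $\mathbf K$. If $K\in\mathbf Z$, then $q$ avoids $\mathbf X$ and contradicts (a). Hence $K\in\mathbf X\cup\{S\}$.

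Let $r$ be the part, from $W$ onward, of a proper causal path through $W$. All nodes of $r$ are in $\mathbf W$. It avoids $\mathbf X$ by properness, $\mathbf Z$ by (a), and $S$ because $S$ has no children and is not in $\mathbf Y$. So $q$ and $r$ join into a non-causal path without colliders,

$$K\leftarrow\cdots\leftarrow W\to\cdots\to Y\qquad(\text{possibly }W=Y),$$

whose only node in $\mathbf K$ is $K$. If $K\in\mathbf X$, this path contradicts (b). If $K=S$, it avoids $\mathbf X$, so it lies in $G^{pbd}$ and contradicts (c). $\square$

*Proof (of Proposition 1).* Given $M$ and $\mathbf x$, form $M'$ by substituting $\mathbf x$ for the arguments $\mathbf X$ in the equations of the nodes of $\mathbf W$. Keep all other equations and all exogenous variables. The first edge of every proper causal path enters $\mathbf W$ and is now unused, so $M'$ is compatible with $G^{pbd}$.

*In $M'$, the variables $\mathbf X,\mathbf Z,S$ have the same values as in $M$.* Only descendants of $\mathbf W$ can change, so this follows from Lemma 1.

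*In $M'$, the value of $\mathbf Y$ is $\mathbf Y_{\mathbf x}$.* Let $\mathbf N\supseteq\mathbf Y$ consist of the nodes with a directed path to $\mathbf Y$ that contains no node of $\mathbf X$. A parent of $V\in\mathbf N$ lies in $\mathbf N$ or in $\mathbf X$, and in the latter case $V\in\mathbf W$. So the equations of $\mathbf N$ form the same closed system in $M'$ as in $M_{\mathbf x}$.

By Fact 1 applied to $M'$, it remains to check in $G^{pbd}$ the two d-separations corresponding to (2). The first is (c). For the second, suppose a path from $\mathbf X$ to $\mathbf Y$ in $G^{pbd}$ is open given $\mathbf Z\cup\{S\}$. Its part from the last node in $\mathbf X$ onward is proper and is also open in $G$. This part is non-causal, since $G^{pbd}$ has no proper causal path. That contradicts (b). $\square$

### Proof for Proposition 2

Let $p$ be a path in a directed acyclic graph. Call a node of $p$ a *source* if no edge of $p$ points into it, and give each source an independent coin with values in $\{0,1\}$.

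The *coin model* of $p$ gives every node of the graph a value in $\{0,1,\ast\}$, where $\ast$ signals an error. A node equals $\ast$ if any of its parents in the graph does. Otherwise:

- a source equals its coin;
- any other non-collider of $p$ copies the one node that points to it along $p$;
- a collider of $p$ equals $1$ if its two neighbors on $p$ agree, and $\ast$ if they do not;
- a node outside $p$ equals $1$.

For $b\in\{0,1\}$, let $E_b$ be the event that all coins equal $b$. We write $\mathbf C=1$ when every node of $\mathbf C$ equals $1$.

**Lemma 2.** *Let $p$ be open given $\mathbf C$, with first node $A$. In the coin model of $p$, all nodes equal $1$ on $E_1$, and*

$$\{\mathbf C=1\}=E_0\cup E_1,\qquad\{\mathbf C=1,\ A=1\}=E_1.$$

*Proof.* On $E_b$, induction in a topological order shows that the non-colliders of $p$ equal $b$ and all other nodes equal $1$. In particular $A=b$, and $\mathbf C=1$ because $\mathbf C$ contains no non-collider of $p$.

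Conversely, suppose $\mathbf C=1$. An error passes to all descendants, and every collider has a descendant in $\mathbf C$, so no collider equals $\ast$. Errors originate only at colliders, so no node equals $\ast$. Each coin is therefore copied along $p$ up to the neighboring colliders, and each collider receives two equal coins. Since sources and colliders alternate along $p$, all coins agree. $\square$

*Proof (of Proposition 2).* Replace each bidirected edge, in the graphs and on their paths, by a latent root pointing to its two ends. This does not affect whether a path is open, proper, or causal.

*Step 1: The path.* Pick a condition that fails, and choose $\mathbf C$ and a path $p$ open given $\mathbf C$ as follows.

- If (a) fails, some proper causal path $X\to W\to\cdots\to Y$ (possibly $W=Y$) has a node after $X$ with a descendant in $\mathbf Z$. Then its second node $W$ has one too. Give $W$ a private latent parent $U$, and let $p$ be $X\to W\leftarrow U$. Put $\mathbf C=\mathbf Z\cup\{S\}$.
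- If (b) fails, let $p$ be a proper non-causal path from $\mathbf X$ to some $Y\in\mathbf Y$ that is open given $\mathbf C=\mathbf Z\cup\{S\}$.
- If (c) fails, let $p$ be a path of $G^{pbd}$ from $S$ to some $Y\in\mathbf Y$ that is open given $\mathbf C=\mathbf T$. It is also open in $G$.

Use the coin model of $p$ on $G$ with these latent roots. Give each coin a positive probability of being $1$, small enough that $P(E_0)>1-\varepsilon$. To make $S$ binary, let it report $0$ in place of $\ast$. This affects neither the event $\{S=1\}$ nor any other node, since $S$ has no children. We evaluate (1) with all coordinates of $\mathbf x$ and $\mathbf y$ equal to $1$.

*Step 2: The left side is small.* We show that on $E_0$, the node $Y$ differs from $1$ under $do(\mathbf X=1)$.

In case (a), $W$ receives $X=1$ and $U=0$, so $W=\ast$. The error travels down the proper causal path to $Y$.

In cases (b) and (c), let $R\to\cdots\to Y$ be the longest final segment of $p$ directed toward $Y$, possibly $Y$ alone. Then $R$ is a source. The segment contains no node of $\mathbf X$: in case (b) because $p$ is proper and non-causal, and in case (c) because the last such node would start a proper causal path in $G^{pbd}$. The intervention thus keeps the equations on this segment, and $Y$ equals either $\ast$ or the coin of $R$, which is $0$.

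In every case,

$$P(\mathbf Y{=}1\mid do(\mathbf X{=}1))\le 1-P(E_0)<\varepsilon.\tag{3}$$

*Step 3: One term on the right side is large.* The term of (1) for the stratum $\mathbf Z=1$ is

$$\tau=P(\mathbf Y{=}1\mid\mathbf X{=}1,\mathbf Z{=}1,S{=}1)\cdot\frac{P(\mathbf Z{=}1,S{=}1)}{P(\mathbf T{=}1,S{=}1)}\cdot P(\mathbf T{=}1).$$

The set $\mathbf X\cup\mathbf Z\cup\{S\}$ contains $\mathbf C$ and the first node of $p$. By Lemma 2, the first factor therefore conditions on exactly $E_1$, and it equals $1$.

In cases (a) and (b), it follows that $\tau\ge P(\mathbf Z{=}1,S{=}1)=P(\mathbf C{=}1)$. In case (c), both events in the fraction equal $E_1$ by Lemma 2, so $\tau=P(\mathbf T{=}1)=P(\mathbf C{=}1)$. In every case,

$$\tau\ge P(\mathbf C{=}1)\ge P(E_0)>1-\varepsilon.\tag{4}$$

*Step 4: Positivity.* Let each node, latent or observed, independently with probability $\delta$, ignore its equation and take a uniformly random value in $\{0,1,\ast\}$, or in $\{0,1\}$ for $S$. The model remains compatible with $G$. For $\delta>0$ its distribution is strictly positive, so every term of (1) is defined and nonnegative.

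The probability of any event, with or without intervention, is a polynomial in $\delta$. The denominators in $\tau$ are at least $P(E_1)>0$ at $\delta=0$. By continuity, the bounds $P(\mathbf Y{=}1\mid do(\mathbf X{=}1))<\varepsilon$ and $\tau>1-\varepsilon$ persist for small $\delta>0$. The right side of (1) is at least $\tau$, which completes the proof. $\square$

### Proof for Theorem 1

*Proof.* (If) Let the pair be admissible. Apply the first independence in (2), then the law of total probability, then the second independence:

$$\begin{aligned}
P(\mathbf Y_{\mathbf x}{=}\mathbf y)&=\sum_{\mathbf t}P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf t,S{=}1)\,P(\mathbf t)\\
&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf t\mid\mathbf t,S{=}1)\,P(\mathbf t)\\
&=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}{=}\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf t\mid\mathbf t,S{=}1)\,P(\mathbf t).
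\end{aligned}$$

Since $\mathbf Y_{\mathbf x}=\mathbf Y$ when $\mathbf X=\mathbf x$, this is (1).

(Only if) If the pair is not admissible, Proposition 2 with $\varepsilon=1/2$ gives a compatible model in which both sides of (1) are defined and differ. $\square$
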